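# On the set of penalty parameters for which the direct extension of ADMM converges for three-block convex models with one strongly convex function

Claude

*Autonomous unpublished manuscript*

**Abstract** Cai, Han and Yuan proved that the direct three-block extension of the alternating direction method of multipliers (ADMM) converges when one function is strongly convex and the penalty parameter is small. We determine what else can be said about the set of penalties for which the method converges on a given model. A subset of $(0,\infty)$ is such a set if and only if it contains an interval $(0,\beta_0)$ and is co-analytic. In particular, every Borel set containing such an interval occurs. All these sets are realized within one two-parameter family of models of fixed size, with fixed matrices and a semialgebraic third function of condition number less than two. We also prove that the penalties giving globally linear convergence form an open set, and that every open set containing an interval $(0,\beta_0)$ occurs, with failure from almost every starting point at all other penalties. Finally, it is $\Pi^1_1$-hard to distinguish models on which the method converges for every penalty from models on which it fails for every penalty $\beta\ge1$.

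**Keywords** Alternating direction method of multipliers · Convergence analysis · Penalty parameter · Convex programming · Analytic sets

## 1 Introduction

Let $\theta_1,\theta_2,\theta_3$ be closed proper convex functions on Euclidean spaces. We consider the model

$$\min\Big\{\sum_{i=1}^3\theta_i(x_i)\ \Big|\ \sum_{i=1}^3A_ix_i=b\Big\}.\tag{1.1}$$

Its augmented Lagrangian with penalty parameter $\beta>0$ is

$$\mathcal L_\beta(x_1,x_2,x_3,z)=\sum_i\theta_i(x_i)-\Big\langle z,\sum_iA_ix_i-b\Big\rangle+\frac\beta2\Big\|\sum_iA_ix_i-b\Big\|^2 .$$

Extending the ADMM of [7] directly to three blocks gives

$$\begin{cases}
x_1^{k+1}=\arg\min_{x_1}\mathcal L_\beta(x_1,x_2^k,x_3^k,z^k),\\
x_2^{k+1}=\arg\min_{x_2}\mathcal L_\beta(x_1^{k+1},x_2,x_3^k,z^k),\\
x_3^{k+1}=\arg\min_{x_3}\mathcal L_\beta(x_1^{k+1},x_2^{k+1},x_3,z^k),\\
z^{k+1}=z^k-\beta\big(\sum_iA_ix_i^{k+1}-b\big).
\end{cases}\tag{1.2}$$

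Chen, He, Ye and Yuan [5] showed that (1.2) can diverge. One response has been to modify the scheme, as in [6, 11]. The other has been to keep the scheme and impose conditions on the model and on $\beta$. Han and Yuan [9] assumed that all functions are strongly convex. Cai, Han and Yuan [4], and independently Li, Sun and Toh [15], showed that one strongly convex function suffices if $\beta$ is small. Tao and Yuan [20] enlarged the range of $\beta$ and treated more blocks. Lin, Ma and Zhang [16] obtained convergence for all $\beta$ when $A_3=I$ and $\theta_3$ has condition number below $1.0798$. Some restriction on $\beta$ is needed in general [5, 20], and periodic orbits can occur even when $A_3=I$ [22].

These convergence theorems all provide an interval of penalties, and it is pointed out in [4] that the guaranteed interval is usually smaller than what works in practice. We therefore ask about the exact range. Define the *convergence set* of a model by

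$$\mathcal C=\{\beta>0\mid (1.2)\text{ converges from every starting point}\}.$$

Is $\mathcal C$ an interval, so that each model has a threshold and decreasing a successful penalty is safe? If not, is it open, or a finite union of intervals when the data are semialgebraic? Can its extent be estimated from the data?

We answer these questions by characterizing $\mathcal C$. Under the assumptions of [4], our main result (Theorem 5.1) reads as follows.

> *A set $S\subset(0,\infty)$ is the convergence set of some model if and only if $S$ is co-analytic and contains an interval $(0,\beta_0)$.*

Co-analyticity is shared by the convergence sets of all iterations that depend continuously on a parameter. The theorem of [4] is thus the only restriction on the shape of $\mathcal C$ that comes from the structure of ADMM. For example, there is a model on which (1.2) converges exactly when $\beta<1$ or $\beta$ is rational, and there is one whose convergence set is not Borel.

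The complexity of $\mathcal C$ is generated by the iteration, since all these sets occur within one semialgebraic family with two real parameters. The models also satisfy the stronger Assumption 5.1 of [4]. As a consequence, no algorithm can estimate the largest admissible interval within any finite factor, and no mechanically checkable system of convergence conditions is complete (Corollary 5.1). We also give a counterpart for globally linear convergence, in which failure occurs from almost every starting point (Theorem 4.1).

Several ideas in the proofs come from earlier work. Viewing an algorithm as a linear system in feedback with a gradient is standard [14]. Convex functions with prescribed trajectories are constructed for other methods in [2, 8]. We use the clocked updates of Branicky [3], a logarithmic coding of counters as in hybrid automata [12], the link between recurring computations and analytic sets [10], and Ważewski's shooting argument [21]. Undecidability of stability is known for saturated linear systems [1] and for model predictive control [17]. To our knowledge, the possible convergence sets of (1.2) have not been characterized before.

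Section 2 contains preliminaries and the necessary conditions. Section 3 introduces a class of models whose slow dynamics can be prescribed. Globally linear convergence is treated in Sect. 4, and the main theorem is proved in Sect. 5. Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation and assumptions

We identify $\mathbb C^n$ with $\mathbb R^{2n}$, and gradients refer to the real inner product. We write $w=(x_2,x_3,z)$. The following is the setting of [4].

**Assumption 2.1** The Lagrangian of (1.1) has a saddle point, $A_1$ and $A_2$ have full column rank, and $\theta_3$ is strongly convex with modulus $\mu_3>0$.

Under this assumption, [4, Theorem 3.1] states that

$$\Big(0,\frac{6\mu_3}{17\|A_3^*A_3\|}\Big)\subset\mathcal C.\tag{2.1}$$

Let $\mathcal C_{\rm lin}$ be the set of $\beta$ for which there are $w^*$, $C$ and $\varrho<1$ with $\|w^k-w^*\|\le C\varrho^k\|w^0-w^*\|$ for all $w^0$ and $k$.

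We call a model *regular* if

- $\theta_1=\theta_2=0$, $b=0$, and $[A_1\ A_2\ A_3]$ is square and nonsingular;
- $\theta_3$ is $\mu_3$-strongly convex, $\nabla\theta_3(0)=0$, and $\nabla\theta_3$ is Lipschitz continuous with constant $L_3<2\mu_3$.

A regular model satisfies Assumption 2.1, and the origin is its only saddle point. Multiplying its $\theta_3$ by $\beta_0$ multiplies $\mathcal C$ and $\mathcal C_{\rm lin}$ by $\beta_0$. Hence it suffices to realize sets that contain $(0,1)$.

### 2.2 Analytic sets

A subset of $\mathbb R$ is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$, and *co-analytic* if its complement is analytic. Projections of Borel sets are analytic. Borel sets are both analytic and co-analytic, and some co-analytic sets are not Borel [13, Sect. 14].

Fix a computable bijection $n\mapsto(\pi(n),g(n),k(n))$ from $\mathbb N$ onto the triples consisting of a finite sequence of natural numbers, a rational number and a natural number. A *chain* in $\mathcal V\subset\mathbb N$ is an infinite sequence $n_1,n_2,\dots\in\mathcal V$ such that $\pi(n_{j+1})$ strictly extends $\pi(n_j)$ and $k(n_{j+1})>k(n_j)$. We say that $\mathcal V$ *represents* $\Gamma\subset(0,\infty)$ if

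1. whenever $g(n_j)\to\gamma>0$ along a chain, $\gamma\in\Gamma$;
2. every $\gamma\in\Gamma$ has a chain with $|g(n_j)-\gamma|\le2^{-k(n_j)}$ for all $j$.

**Lemma 2.1** *Every analytic set $\Gamma\subset(0,\infty)$ is represented by some $\mathcal V$.*

*Proof* The empty set represents itself. Otherwise let $\Gamma=\Phi(\mathbb N^{\mathbb N})$ with $\Phi$ continuous. Put $n$ in $\mathcal V$ if $|\Phi-g(n)|\le2^{-k(n)}$ on all extensions of $\pi(n)$. The sequences $\pi(n_j)$ of a chain determine a point whose image is $\lim g(n_j)$, which gives the first property. Continuity gives the second. □

### 2.3 Necessary conditions

**Lemma 2.2** *Under Assumption 2.1, $\mathcal C$ is co-analytic and contains an interval $(0,\beta_0)$, and $\mathcal C_{\rm lin}$ is open.*

*Proof* All subproblems are strongly convex. Hence the iteration map $T_\beta(w)$ is jointly continuous, and it is Lipschitz in $w$ locally uniformly in $\beta$. The pairs $(\beta,w^0)$ whose iterates are not Cauchy form a Borel set, and its projection is $(0,\infty)\setminus\mathcal C$. With (2.1), this proves the first assertion.

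Let $\beta\in\mathcal C_{\rm lin}$. Then $w^*$ comes from a saddle point, so every $T_{\beta'}$ fixes it. Replacing $\beta$ by $\beta'$ perturbs each optimality condition and the multiplier update by $\beta'-\beta$ times a residual of size $O(\|w-w^*\|)$. Thus
$$\|T_{\beta'}w-T_\beta w\|\le C'|\beta'-\beta|\,\|w-w^*\|.$$
Some power of $T_\beta$ reduces the distance to $w^*$ by a factor $4$. For $\beta'$ near $\beta$, the same power of $T_{\beta'}$ reduces it by a factor $2$. □

## 3 A class of models with prescribed slow dynamics

### 3.1 The constraints

Let $s,c\in(0,1)$ be rational with $s^2+c^2=1$, and let $\varrho=c\sqrt{(1-c)/2}$. For a complex square matrix $W$ with $\|W\|\le\varrho^2$, put

$$B=(W^*/\varrho+c\varrho I)/s,\qquad B'=\big((c^2-\varrho^2)I-B^*B\big)^{1/2}.$$

The root exists because $\varrho^2+\varrho^2(1+c)^2/s^2=c^2$. Take the blocks $(x_1,x_1')$, $x_2$ and $x=x_3$, the functions $\theta_1=\theta_2=0$ and $\theta_3=\theta$, and the constraints

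$$sx=0,\qquad x_1+cx_2+Bx=0,\qquad sx_2+\varrho x=0,\qquad x_1'+B'x=0.\tag{3.1}$$

This system is square and nonsingular. Put $t=1/\beta$ and $tz=(\zeta,z_2,z_3,z_4)$, and define

$$e=-x_2/\varrho,\qquad\varphi=(sx_2+\varrho x-z_3)/\varrho,\qquad\omega=(x,\zeta,e,\varphi).$$

**Lemma 3.1** *For differentiable $\theta$, the scheme (1.2) induces the recursion*

$$\begin{aligned}
x^{k+1}+t\nabla\theta(x^{k+1})&=c^2x^k+s\zeta^k+cW\varphi^k,&\zeta^{k+1}&=\zeta^k-sx^{k+1},\\
\varphi^{k+1}&=c^2\varphi^k-se^{k+1}+2x^{k+1}-x^k,&e^{k+1}&=e^k+s\varphi^k.
\end{aligned}\tag{3.2}$$

*The map $w\mapsto\omega$ is linear and onto, and $w^{k+1}$ is a linear function of $(\omega^k,\omega^{k+1})$.*

*Proof* The first subproblem gives $x_1^{k+1}=z_2^k-cx_2^k-Bx^k$ and $x_1'^{\,k+1}=z_4^k-B'x^k$. The second gives $x_2^{k+1}=x_2^k-s\varrho\varphi^k$. With $\Delta=x^k-x^{k+1}$, the multiplier update gives the formula for $\zeta^{k+1}$ and

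$$z_2^{k+1}=sc\varrho\varphi^k+B\Delta,\qquad z_3^{k+1}=-c^2\varrho\varphi^k+\varrho\Delta,\qquad z_4^{k+1}=B'\Delta.$$

Insert these into $\nabla\theta(x^{k+1})=A_3^*z^{k+1}$ and into the definition of $\varphi^{k+1}$. □

So it suffices to study $\omega^k$. Let $q$ denote the backward shift, treated as a complex variable, and put

$$d=1-q,\qquad Z=\frac{s^2}{d}+c^2d,\qquad\psi=\frac{cd(1-d^2)}{s^2+c^2d^2}.$$

Eliminating $\zeta,e,\varphi$ from (3.2) gives, up to initial values,

$$(ZI-\psi W)x=-t\nabla\theta(x).\tag{3.3}$$

On the closed unit disc, $\psi$ is analytic, and $\operatorname{Re}Z\ge s^2/2$ for $q\ne1$.

**Lemma 3.2** *If $s$ is small, there is an algebraic number $w_0$ with $|w_0|<\varrho^2$ such that $Z_*=Z-w_0\psi$ has the following properties on the closed unit disc.*

1. *It has a single zero $q_0$, with $|q_0|=1$ and $\psi(q_0)\neq0$.*
2. *$Z_*(q)=(1-q/q_0)/\kappa+O(|q-q_0|^2)$ with $\operatorname{Re}\kappa>0$.*
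3. *There is $c_*>0$ with $|Z_*+\nu|\ge c_*\nu$ for all $\nu>0$.*

*Proof* The function $H=\psi/Z=c(1-d^2)/Z^2$ is analytic on the closed disc and vanishes at $0$ and $1$. On the unit circle, with $\xi=|d|^2$,

$$|H|=\frac{c\sqrt{1+2\xi}}{N(\xi)},\qquad N(\xi)=|Z|^2=\frac{(s^2-c\xi)^2}{\xi}+2s^2c(1-c).$$

The numerator is concave and $N$ is strictly convex, so the maximizing $\xi$ is unique. Let $q_0$ be the corresponding point with $\operatorname{Im}q_0\le0$, and set $w_0=1/H(q_0)$. Comparison with $\xi=s^2/c$ gives $|w_0|\le2s^2(1-c)<\varrho^2$.

The same comparison gives $N=O(s^4)$ at the maximum, so $\xi\sim s^2$ there. Stationarity reads $c^2-s^4/\xi^2=N/(1+2\xi)$, whence $s^2/\xi=c+O(s^4)$. Therefore

$$Z(q_0)=\tfrac12(s^2+c^2\xi)+i(c^2-s^2/\xi)\operatorname{Im}d=s^2-\tfrac i2s^3+O(s^4).$$

Thus $\arg H(q_0)=s+O(s^2)$ and $H(\bar q_0)\ne H(q_0)$. By the maximum principle, $|w_0H|\le1$, and $w_0H=1$ only at $q_0$. Since $Z_*=Z(1-w_0H)$, property 1 follows.

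The number $m=q_0H'(q_0)/H(q_0)$ is real by stationarity, and $m\ge1$ by the Schwarz lemma. This gives property 2 with $\kappa=1/(mZ(q_0))$.

Finally, $|\arg(1-w_0H)|\le\pi/2$. The quantity $|\arg Z|$ approaches $\pi/2$ only near $q=1$, where $1-w_0H$ is near $1$. Hence $|\arg Z_*|$ is bounded away from $\pi$, which gives property 3. □

Fix such an $s$, and put $\lambda=1/q_0$ and $\mu_0=1/\operatorname{Re}\kappa$.

### 3.2 The strongly convex function

Write $x=(v,y,u,u')\in\mathbb C^{n_1}\times\mathbb C^{n_2}\times\mathbb C^{n_2}\times\mathbb C$ with $n_1\le n_2$. Coordinates are numbered from $0$, and vectors in $\mathbb C^{n_1}$ are padded with zeros when needed. Let

$$Wx=(0,\ w_0y+\varepsilon v,\ \varepsilon y,\ \varepsilon y_0),$$

where the rational $\varepsilon>0$ is small enough that $\|W\|\le\varrho^2$. For small $\eta>0$, let

$$\theta(x)=\tfrac12\|v\|^2+\tfrac12\|u\|^2+|u'|^2+\eta\Big(\frac{\mu_0}2\|y\|^2+h(x)\Big).\tag{3.4}$$

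**Assumption 3.1** The gradient $\nabla h$ is $C_h$-Lipschitz, $\|\nabla h(x)\|\le C_h\|(u,u')\|$, and $\nabla_yh$ is $(\mu_0/4)$-Lipschitz in $y$.

We use throughout the notation

$$\gamma=\eta t=\eta/\beta,\qquad P_t=\frac{\varepsilon\psi(q_0)}{Z(q_0)+t}.$$

Equation (3.3) becomes

$$\begin{aligned}
(Z+t)v&=-\gamma\nabla_vh,&(Z_*+\mu_0\gamma)y&=\varepsilon\psi v-\gamma\nabla_yh,\\
(Z+t)u&=\varepsilon\psi y-\gamma\nabla_uh,&(Z+2t)u'&=\varepsilon\psi y_0-\gamma\nabla_{u'}h.
\end{aligned}\tag{3.5}$$

**Lemma 3.3** *Given $n_1,n_2,C_h$, there are $t_0\ge6$, $\vartheta<1$ and $C_0$ such that the following hold for all small $\eta$, uniformly over $h$ satisfying Assumption 3.1.*

(a) *After a diagonal rescaling of $x$, the model is regular.*

(b) *If $t\ge t_0$, then $\beta\in\mathcal C_{\rm lin}$.*

(c) *If $t\le t_0$, there are linear coordinates $\omega=(a,\omega_s)$ with $a\in\mathbb C^{n_2}$, and norms equivalent to the Euclidean norm uniformly in $t$, such that*

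$$\begin{aligned}
x&=(0,a,P_ta,P_{2t}a_0)+O(\|\omega_s\|),\\
a^{k+1}&=\lambda a^k-\gamma\kappa\,(\mu_0y+\nabla_yh+P_t\nabla_vh)(x^{k+1}),\\
\|\omega_s^{k+1}\|&\le\vartheta\|\omega_s^k\|+O(\gamma)\|\omega^k\|.
\end{aligned}\tag{3.6}$$

*The slow cone $\{\|\omega_s\|\le C_0\gamma\|a\|\}$ is forward invariant, and in it $a^{k+1}=\lambda a^k+O(\gamma)\|a^k\|$. Outside it, $\|\omega_s^{k+1}\|\le\frac{1+\vartheta}2\|\omega_s^k\|$. These norm estimates also hold for differences of trajectories.*

*Proof* (a) Rescale $x$ so that the explicit quadratic terms of (3.4) become $\frac12\|x\|^2$. This does not change the scheme. The gradient of the remainder is then Lipschitz with constant $\frac14+O(\sqrt\eta)<\frac13$.

(b) For a diagonal quadratic $\theta$, the recursion (3.2) is block triangular, with one $4\times4$ block for each coordinate of $x$. The reciprocals of the nonzero eigenvalues of block $j$ are the roots of
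$$d(s^2+c^2d^2)(Z-W_{jj}\psi+\nu_j),$$
where $\nu_j$ is $t$ times the curvature of that coordinate. This polynomial equals $s^4$ at $q=1$. Hence, by Lemma 3.2, the system with $h=0$ is stable for every $t>0$.

Regard $\nabla h$ as an input, and let $\|\cdot\|_2$ be the $\ell^2$-norm over a finite initial time interval. Parseval's identity and (3.5) give, up to terms $O_\beta(\|\omega^0\|)$,

$$\|v\|_2\le\eta\|\nabla h\|_2,\qquad\|y\|_2\le C(1+1/t)\|\nabla h\|_2,\qquad\|(u,u')\|_2\le\frac Ct\|y\|_2+\eta\|\nabla h\|_2 .$$

Here $C$ is independent of $t$ and $\eta$. Since $\|\nabla h\|_2\le C_h\|(u,u')\|_2$, a large $t_0$ and a small $\eta$ yield $\sum_k\|\omega^k\|^2\le C_\beta\|\omega^0\|^2$. Applying this to every tail of the trajectory shows that the tail sums decrease geometrically.

(c) Now regard the whole $\eta$-term of (3.4) as an input. The remaining linear map has the semisimple eigenvalue $\lambda$ of multiplicity $n_2$. Its other eigenvalues have modulus less than some $\vartheta<1$, uniformly on $[0,t_0]$.

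Let $a$ be the $y$-component of the spectral projection of $\omega$ for $\lambda$, and let $\omega_s$ be the complementary part, with an adapted norm. Taking residues at $q_0$ in (3.5) gives the first two lines of (3.6).

The input changes $a$ and $\omega_s$ by at most $C_1\gamma(\|a^k\|+\|\omega_s^k\|)$. The same bound holds for differences, because $\nabla h$ is Lipschitz. The remaining assertions follow with $C_0=4C_1/(1-\vartheta)$, since $\gamma\le\eta t_0$ is small. □

In particular, a trajectory that never enters the slow cone tends to zero geometrically.

The function $\theta$ does not depend on $\beta$, but it can recover $\beta$ from the iterates. At $x=(0,a,P_ta,P_{2t}a_0)$ with $a_0\neq0$, the quantities

$$\hat t=\operatorname{Re}\frac{Z(q_0)(u_0-u')}{2u'-u_0},\qquad\hat a=\frac u{P_{\hat t}}\tag{3.7}$$

equal $t$ and $a$. We localize near such points with a $C^2$ semialgebraic cutoff

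$$\Psi(x)=\iota\Big(\frac{u'}{u_0}\Big)\,\chi_0\Big(\frac{\|v\|^2}{|u_0|^2}\Big)\,\chi_0\Big(\frac{\|y\|^2}{K_0|u_0|^2}\Big),\qquad\Psi=0\ \text{ if }u_0=0 .$$

Both $\iota$ and $\chi_0$ take values in $[0,1]$. The function $\chi_0$ equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and $K_0$ is large. The function $\iota$ equals $1$ near the arc $\{P_{2t}/P_t\mid0\le t\le5\}$. It has compact support, on which $\hat t$ is defined and lies in the interior of $I=[-\frac12\operatorname{Re}Z(q_0),6]$.

## 4 Globally linear convergence

By Lemma 2.2, $\mathcal C_{\rm lin}$ is open. We now prove the converse for sets that contain an initial interval.

**Theorem 4.1** *Let $S\subset(0,\infty)$ be open and contain an interval $(0,\beta_0)$. There is a regular model with $32$ real variables such that $\mathcal C_{\rm lin}=\mathcal C=S$. For each $\beta\notin S$, the scheme (1.2) fails to converge from almost every starting point.*

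*Proof* Assume $\beta_0=1$ and take $n_1=n_2=1$. Choose $f\in C^\infty(\mathbb R)$ with $f=1$ on $[5,\infty)$ such that, for $t>0$, we have $f(t)>0$ if and only if $1/t\in S$.

*Step 1: trajectories with a prescribed rate.* Put $q_t=q_0e^{\eta tf(t)}$. In this step $Z$, $Z_*$ and $\psi$ are evaluated at $q_t$. We seek $g:I\to\mathbb C$ and $J:I\to\mathbb R$ such that, with $v_t=-\eta tg/(Z+t)$,

$$\frac{\varepsilon\psi}{Z+t}\,g+\mu_0+2J+\bar gv_t+\frac{Z_*}{\eta t}=0,\qquad J'+\operatorname{Re}(\overline{g'}v_t)=0,\qquad J(0)=0.\tag{4.1}$$

The quotient $Z_*/(\eta t)$ is smooth in $(t,\eta)$ and equals $-f/\kappa$ at $\eta=0$. By the implicit function theorem, the first equation determines $g$ as a smooth function of $(t,J,\eta)$. Since $v_t=O(\eta)$, the second becomes an ordinary differential equation $J'=O(\eta)$. So for small $\eta$ a solution exists on $I$, and in the $C^2$ norm

$$J=O(\eta),\qquad g=(f/\kappa-\mu_0)/P_t+O(\eta).$$

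Let
$$x_t=\Big(v_t,\ 1,\ \frac{\varepsilon\psi}{Z+t},\ \frac{\varepsilon\psi}{Z+2t}\Big).$$
The map $t\mapsto\hat t(x_t)$ is $O(\eta)$-close to the identity in $C^2$. Composing $\hat t$ with its inverse gives a function $\tilde t$ with $\tilde t(x_t)=t$. Define

$$h(x)=\Psi(x)\Big[J(\tilde t)|y|^2+\operatorname{Re}\big(\overline{g(\tilde t)y}\,v\big)\Big].$$

Its second derivatives in $y$ are $O(\eta+K_0^{-1/2})$. Hence, for a large fixed $K_0$, Assumption 3.1 holds with $C_h$ independent of $\eta$.

For $0<t\le5$, we have at $x_t$
$$\nabla_vh=g,\qquad\nabla_yh=2J+\bar gv_t,\qquad\nabla_uh=\nabla_{u'}h=0.$$
The last identity is the second equation of (4.1). The first equation of (4.1) now shows that $x^k=q_t^{-k}x_t$ solves (3.5). Thus (3.2) has a trajectory $q_t^{-k}\omega_t$, which lies in the slow cone by Lemma 3.3(c).

*Step 2: all trajectories in the cone have this rate.* The iteration commutes with multiplication by complex scalars. For a nonzero trajectory in the cone, let $\Delta_k$ be the distance between $\omega_s^k/a^k$ and the corresponding ratio for $\omega_t$. The estimates for differences give

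$$\Delta_{k+1}\le(\vartheta+O(\gamma))\Delta_k,\qquad a^{k+1}/a^k=q_t^{-1}+O(\gamma)\Delta_k .$$

Hence, for $t\le5$, $j$ steps in the cone multiply $|a|$ by $e^{-j\gamma f(t)}$, up to factors bounded above and away from zero.

For $5\le t\le t_0$, (3.6) gives
$$a^{k+1}=\lambda a^k\big[1-\gamma\big((1-\Psi)\kappa\mu_0+\Psi+O(\eta)\big)\big]$$
in the cone, so $|a^{k+1}|\le(1-\gamma/2)|a^k|$. With Lemma 3.3(b) and the contraction outside the cone, this proves $S\subset\mathcal C_{\rm lin}$.

*Step 3: failure outside $S$.* If $\beta\notin S$, then $t\le1$ and $f(t)\le0$. So no nonzero trajectory in the cone converges. Every convergent trajectory is therefore $O\big((\frac{1+\vartheta}2)^k\big)$.

Two distinct starting points with the same $\omega_s$ cannot both have this property. Their difference stays in the cone and is bounded below by a multiple of $(1-O(\gamma))^k$. By Fubini's theorem, the convergent starting points form a null set. □

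**Remark 4.1** For $\beta\ge1/5$ the proof prescribes the asymptotic factor itself, namely $\exp(-\eta f(1/\beta)/\beta)$. If we choose $f(1/\beta)<0$ on the interior of the complement of $S$, the divergence there is exponential.

## 5 Characterization of the convergence set

In Sect. 4 the set $S$ was written into an arbitrary smooth function. Here the data are semialgebraic, and $S$ is encoded in one coefficient $\alpha$. The iteration measures $\beta$ and $\alpha$ with increasing precision and verifies, one element at a time, a chain witnessing $\beta\notin S$. The iterates shrink while this work is done, and they return to size one whenever a new element has been verified. They therefore fail to converge only if the verification succeeds infinitely often.

All fixed constants and cutoff functions below are chosen semialgebraic over $\mathbb Q$.

### 5.1 Prescribing the slow dynamics

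Take $n_1=5$, and write $a=(a_c,r)$ with $a_c=(a_0,\dots,a_4)$ and $r=(r_0,r_1,\dots)$. We call the $r_i$ *registers*. Consider a vector field $X(t,a)\in\mathbb C^5$ and real functions $\sigma_i(t,a)$ of the form

$$X=-a_c+a_0\tilde X(t,a/a_0,|a_0|),\qquad\sigma_i=\tilde\sigma_i(t,a/a_0),\qquad|\sigma_i|\le3\varsigma .\tag{5.1}$$

Here $\tilde X$ and $\tilde\sigma_i$ are $C^2$. They vanish for $t\ge5$ and for $a/a_0$ outside a compact set. Moreover, $\tilde X$ is constant in $|a_0|$ on each of $(0,1]$ and $[2,\infty)$. Define

$$h(x)=\Psi(x)\Big[-\operatorname{Re}\Big\langle v,\frac{X(\hat t,\hat a)+\hat a_c}{\kappa P_{\hat t}}\Big\rangle+\frac{\mu_0}2\sum_i\sigma_i(\hat t,\hat a)|y_{5+i}|^2\Big].\tag{5.2}$$

Let $T(\nu)$ be the $4\times4$ matrix of (3.2) for scalar $x$, with $W=w_0$ and $t\nabla\theta(x)=\mu_0\nu x$.

**Lemma 5.1** *There is $\varsigma\in(0,\frac1{100})$, independent of $X$ and of the number of registers, such that (5.2) satisfies Assumption 3.1 for large $K_0$. For $t\le t_0$, trajectories in the slow cone satisfy*

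$$\begin{aligned}
a_c^{k+1}&=\lambda_\gamma\big(a_c^k+\gamma X(t,a^k)\big)+O(\gamma^2)\|a^k\|,\qquad|\lambda_\gamma|=1,\\
\|r^{k+1}\|&\le(1-\tfrac34\gamma)\|r^k\|+O(\gamma^2)\|a^k\|.
\end{aligned}\tag{5.3}$$

*For $t\le4$, the four components of $\omega$ belonging to $y_{5+i}$ are multiplied in each step by exactly $T(\gamma(1+\sigma_i))$. All the $\sigma_i$ are evaluated at one point, which equals $(t,a^k)$ up to a common phase and errors $O(\gamma)$ in $t$ and $O(\gamma)\|a^k\|$ in $a$.*

*Proof* The function $h$ is supported where $\|x\|\le C|u_0|$, and it is homogeneous of degree two near the origin and near infinity. Its second derivative in $y$ is at most $C/K_0$ plus an absolute multiple of $\mu_0\varsigma$. This gives Assumption 3.1.

Take $K_0$ so large that, near the points $(0,a,P_ta,P_{2t}a_0)$ with $t\le5$, either $\Psi\equiv1$ or $h\equiv0$. At such points with $t\ge5$ we have $\nabla h=0$. Substitution in (3.6) gives (5.3) with $\lambda_\gamma=\lambda e^{-i\gamma\mu_0\operatorname{Im}\kappa}$.

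For the last assertion, $\nabla_{y_{5+i}}h=\mu_0\sigma_iy_{5+i}$ holds exactly, and no coordinate of $v$ acts on $y_{5+i}$. □

For small $\nu$, the matrix $T(\nu)$ has a simple dominant eigenvalue $\lambda(\nu)=\lambda(1-\kappa\mu_0\nu+O(\nu^2))$. Put

$$\Lambda(\nu)=-\log|\lambda(\nu)|=\nu+O(\nu^2).$$

The next lemma says that registers decay at exact rates, however small they are relative to $a_0$.

**Lemma 5.2** *Consider one register, and let $\sigma^k$ be the value of its $\sigma_i$ in step $k$. Either $|r_i^k|/\|a^k\|\to0$, or from some index on there are numbers $L^k=\log|r_i^k|+O(\gamma)$ such that*

$$L^{k+1}-L^k=-\Lambda(\gamma)-\gamma\sigma^k(1+O(\gamma)).\tag{5.4}$$

*In the second case, if $\sigma^k=\sigma$ for $k_1\le k<k_2$, then*

$$L^{k_2}-L^{k_1}=-(k_2-k_1)\Lambda(\gamma(1+\sigma))+O(\gamma).\tag{5.5}$$

*The second case holds from the start if $\omega_s^0=0$ and $r_i^0\neq0$.*

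*Proof* Apply the cone argument of Lemma 3.3 to the four-dimensional block alone. If the block is zero or never enters its cone, it is $O((\frac{1+\vartheta}2)^k)$, which gives the first case.

Inside its cone, the block equals $r_i$ times a fixed eigenvector, up to $O(\gamma)|r_i|$. Let $\ell_\nu$ be the dominant left eigenfunctional of $T(\nu)$, chosen analytic in $\nu$ with $\ell_0=r_i$. Put $L=\log|\ell_\gamma|$. Expanding $T(\gamma+\gamma\sigma^k)-T(\gamma)$ gives (5.4). Using $\ell_{\gamma(1+\sigma)}$, whose logarithmic modulus is $L+O(\gamma)$, gives (5.5). □

Define the relative speeds

$$V(m)=\frac{\Lambda(\gamma(1+\varsigma m))-\Lambda(\gamma)}{\Lambda(\gamma)-\Lambda(\gamma(1-\varsigma))}=m+O(\gamma).$$

Note that $V(-1)=-1$ and $V(0)=0$. For $\alpha\in[2,3]$, put

$$E_1=\log_2\frac{V(2)}{V(1)},\qquad E_2=\log_2\frac{V(\alpha)}{V(1)}.$$

The function $\Lambda$ is not linear, because $e^{-2\Lambda}$ is algebraic. Its first nonlinear Taylor term, of degree $j$ say, contributes to $V(2)/V(1)-2$ with the nonzero factor $(1+2\varsigma)^j-2(1+\varsigma)^j+1$. Thus $E_1$ is a nonconstant analytic function of $\gamma$.

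Fix a rational $\gamma_0>0$ such that, on $[0,\gamma_0]$, $E_1$ is positive and strictly monotone in $\gamma$, and $E_2$ is strictly increasing in $\alpha$. These functions are computable. So an algorithm can compute $\gamma$ and $\alpha$ to any accuracy from approximations of $E_1$ and $E_2$.

### 5.2 A program that verifies chains

A *program* is a finite nondeterministic flowchart acting on real counters $Y_1,\dots,Y_M$. It has three kinds of instructions:

$$Y_i\leftarrow Y_j+E\quad(E\in\{0,1,E_1,E_2\}),\qquad\text{assert }Y_i\ge Y_j\quad(i\neq j),\qquad\text{accept}.$$

A *run* starts at any instruction with any real values and accepts infinitely often. It is *loose* if $Y_i\ge Y_j-\frac14$ at every assertion, and *strict* if $Y_i\ge Y_j+\frac12$ at every assertion.

Every set $\mathcal V\subset\mathbb N$ is enumerated by some oracle Turing machine, say number $i$, with some oracle $O$. Let $d_1d_2\dots$ consist of $i$ ones, a zero, and the characteristic sequence of $O$. We call
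$$\alpha=2+2\sum_jd_j4^{-j}$$
a *code* of $\mathcal V$. The digits are computable from approximations of $\alpha$. If $\mathcal V$ is recursively enumerable, we may take $O=\emptyset$, and then $\alpha$ is rational.

**Lemma 5.3** *There is one program with the following property. Let $0<\gamma\le\gamma_0$, and let $\alpha$ be a code of a set $\mathcal V$ representing $\Gamma$. If the program has a loose run, then $\gamma\in\Gamma$. If $\gamma\in\Gamma$, then it has a strict run.*

*Proof* We never change $Y_1$, and we store a natural number $n$ as $Y_1+2n$. Resetting, copying and incrementing are then available.

To compare integers stored in $Y$ and $Y'$, guess the outcome and assert either $Y+1\ge Y'$ or $Y'\ge Y+1$, using a temporary counter. The correct guess has margin at least $1$, and the wrong one is impossible in a loose run. We can therefore execute any register machine, and hence any algorithm [19]. A nondeterministic loop guesses a natural number. It terminates in every run, because it contains no accept instruction.

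To approximate $E\in\{E_1,E_2\}$, form $Y=Y_1+nE$ by a loop, guess $j$, and assert
$$Y+1\ge Y_1+2j\qquad\text{and}\qquad Y_1+2j+3\ge Y.$$
In a loose run this certifies $|E-2j/n|\le4/n$. The guess $j=\lfloor nE/2\rfloor$ has margin at least $1$. Thus the program can approximate $\gamma$ and enumerate $\mathcal V$.

The program keeps one integer $n$ in memory and repeats the following round.

1. Reset the work counters and guess $n'$.
2. Verify that $n'\in\mathcal V$, that $\pi(n')$ strictly extends $\pi(n)$, and that $k(n')>k(n)$.
3. Compute $\tilde\gamma$ within $2^{-k(n')}$ of $\gamma$, and verify that $|\tilde\gamma-g(n')|\le2^{1-k(n')}$.
4. Set $n\leftarrow n'$ and accept.

A failed verification leads to an endless loop without acceptance. In a loose run the memory holds an integer after the first complete round. The later values form a chain with $g(n)\to\gamma$, so $\gamma\in\Gamma$. Conversely, the second property of a representation supplies the guesses for a strict run. □

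We now translate this program into operations on registers. With $L_i$ from Lemma 5.2, the *depth* of register $i$ is

$$D_i=L_0-L_i=\log|r_0/r_i|+O(\gamma).$$

Register $0$ is the reference, and registers $1,\dots,M$ are the counters. Each counter has four scratch registers, and two further scratch registers serve for comparisons.

A *move* $l$ assigns a mode $m_i(l)\in\{-1,0,1,2,\alpha\}$ to each register, with $m_0=0$, and designates a register $j=j(l)$. Either $m_j=-1$, or the move is *idle*, meaning that $j=0$ and all modes vanish. We shall show that a move has the effect

$$D_i\leftarrow D_i+V(m_i)D_j+O(1).\tag{5.6}$$

In particular it *empties* register $j$, leaving $D_j=O(1)$. The instructions are translated as follows.

- **Assignment $Y_i\leftarrow Y_j+E$.** Counter $i$ has source $j$ and increment $E$. Every other counter is its own source and has increment $0$.
  - Empty each counter in turn. While doing so, give mode $1$ to two scratch registers of every counter of which it is the source, or to four if that counter's increment is $1$.
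  - Empty these scratch registers one at a time. While doing so, give their counter mode $1$, or mode $2$ or $\alpha$ if its increment is $E_1$ or $E_2$, respectively.
  - Finish with an idle move, called *closing*.
- **Assertion $Y_i\ge Y_j$.** Proceed as for an assignment that changes nothing, but let counters $i$ and $j$ also fill one comparison register each. Before the closing move, give both comparison registers mode $-1$ and designate the one filled by $j$. Then empty the other.
- **Accept.** Use two idle moves, the first of which is called *accepting*.

Unspecified modes are $0$. Number the moves $1,\dots,Q$. The flowchart makes them the vertices of a directed graph.

Suppose the scratch registers are empty. By (5.6), an assignment or assertion gives each counter $2^{E}\cdot2V(1)^2$ times the depth of its source, up to $O(1)$, where $E$ is its increment. So, after $n$ such instructions, the value of counter $i$ is represented by

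$$Y_i=\log_2D_i-n\log_2\big(2V(1)^2\big).\tag{5.7}$$

### 5.3 The vector field

For $a_0\ne0$, put $\xi_j=a_j/a_0$ for $1\le j\le4$, $\rho_i=|r_i/a_0|$ and $\rho=\|r\|/|a_0|$. Let

$$\mathcal K=\{\tfrac12\le|\xi_j|\le2\ \forall j,\ \rho\le4\},\qquad\mathcal K_0=\{\tfrac34\le|\xi_j|\le\tfrac32\ \forall j,\ \rho\le3\}.$$

Use semialgebraic $C^3$ diffeomorphisms of circles to regard the phases of $\xi_1,\dots,\xi_4$ as variables

$$\tau\in\mathbb R/13\mathbb Z,\qquad p,\ p',\ o\in\mathbb R/L\mathbb Z,\qquad L=10(Q+4).$$

They are a clock, the present move, the next move, and a seed from which future choices are read.

Let $F$ be a $1$-periodic $C^2$ function with $|F|\le\frac12$ and $F(x)=x$ for $|x|\le\frac13$. Put $F_L(x)=LF(x/L)$. We use the following $C^2$ functions of $\tau$ with values in $[0,1]$.

| Function | Support contained in | Equal to $1$ on |
|---|---|---|
| $\chi_1,\chi_2,\chi_3$ | $(0,1),\ (1,2),\ (3,4)$ | the middle half |
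| $\chi$ | $(4.1,7.9)$ | $[4.5,7]$ |
| $B_1$ | $(5,10)$ | $[6,9]$ |
| $B_2$ | $(11,12)$ | the middle half |

Let $\Theta(\tau)\in[1,10]$ equal $1$ on $[5,6.5]$ and $10$ on $[6.75,10]$.

Given a small $\delta>0$ and a large integer $N$, choose $C^2$ functions $G_1,G_2,G_3$ with values in $[0,1]$ as follows.

- $G_1=1$ if, for some edge $(l,l')$,
$$t\le1,\qquad|p-l|,\ |p'-l'|\le\tfrac18,\qquad\Theta\min\{\rho_0,\rho_{j(l)}\}\ge2\delta,$$
and, when $l$ is closing, $\rho_1,\dots,\rho_M\le2^{-N-1}$.

  $G_1=0$ unless, for some edge $(l,l')$,
$$t<2,\qquad|p-l|,\ |p'-l'|<\tfrac14,\qquad\Theta\min\{\rho_0,\rho_{j(l)}\}>\delta,\tag{5.8}$$
and, when $l$ is closing, $\rho_1,\dots,\rho_M<2^{-N}$.
- $G_2=0$ if $t\le2$, $|a_0|\le1$, and $p$ is within $\frac18$ of an accepting move.

  $G_2=1$ if $t\ge3$, or $|a_0|\ge2$, or $p$ is at distance at least $\frac14$ from all accepting moves.
- $G_3=1$ on $\mathcal K_0$ if $t\le3$, $\tau\in[11,12]$, and $p$ is within $\frac18$ of an accepting move.

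  $G_3=0$ unless the point is in the interior of $\mathcal K$, $t<4$, $\tau\in(10,13)$, and $p$ is within $\frac14$ of an accepting move.

On $\mathcal K$, for $t\le4$ and with a large constant $K$, define $X$ and $\sigma_i$ by

$$\begin{aligned}
\dot\tau&=1-2B_1(1-G_1)-2B_2(1-G_2),&|\xi_j|^{\textstyle\cdot}&=1-|\xi_j|,\\
\dot p&=-F(p)+K\chi_1F_L(p'-p),&\dot p'&=-F(p')+K\chi_3F_L(o-p'),\\
\dot o&=F(o)+K\chi_2F_L(o-p),&\dot a_0&=Ra_0,\\
R&=R_0(\rho)+3G_3,&\sigma_i&=\varsigma\chi(\tau)m_i(p).
\end{aligned}\tag{5.9}$$

Here $R_0\in[-2,-\frac12]$ equals $-2$ for $\rho\le1$ and $-\frac12$ for $\rho\ge2$. The function $m_i(p)\in[-1,3]$ equals $m_i(l)$ for $|p-l|\le\frac13$, and is affine in $\alpha$.

Outside this region, extend $\dot\xi$, $R$ and $\sigma_i$ so that $R\le-\frac12$. Require $\dot\xi=0$, $\sigma_i=0$ and $R=-1$ when $t\ge5$ or when $a/a_0$ lies outside a compact set. Then (5.1) holds.

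The constants are chosen in the order $\delta,N,K,K_0,\eta$, uniformly in $\alpha\in[2,3]$, with $\eta$ rational and $2\eta\le\gamma_0$.

From now on, *time* means $k\gamma$. By (5.3), difference quotients along a trajectory in $\mathcal K$ equal the velocities (5.9) up to $O(\gamma)$. The common rotation $\lambda_\gamma$ affects none of the quantities we use.

### 5.4 Nonconvergent trajectories execute the program

**Lemma 5.4** *If some trajectory does not converge, then $t<2$ and the program has a loose run.*

*Proof* By Lemma 3.3, $t\le t_0$ and the trajectory is eventually in the slow cone.

*Step 1: the clock makes infinitely many turns.* We have $\dot a_j=Ra_j+a_0\dot\xi_j$ with $\dot\xi$ bounded. By (5.3), for a large $C$, the quantity
$$C|a_0|^2+\sum_{j=1}^4|a_j|^2+\|r\|^2$$
decreases by a factor at most $1-\gamma/4$ in each step with $R\le-\frac12$. Hence $G_3>0$ infinitely often, and the trajectory visits $\mathcal K$.

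In $\mathcal K$, the moduli $|\xi_j|$ are attracted to $1$, and $\rho$ decreases when $\rho\ge2$. So the trajectory eventually stays in $\mathcal K_0$.

The clock advances at unit speed outside the supports of $B_1$ and $B_2$. It cannot stay in $(5,10)$ forever, because $G_3=0$ there. Suppose it stays in $(11,12)$ forever. If $t\ge3$, or if $p$ never comes within $\frac14$ of an accepting move, then $G_2=1$. Otherwise $p$ is attracted to within $\frac18$ of such a move. Then $R\ge1$, so eventually $|a_0|\ge2$ and again $G_2=1$. In both cases the clock leaves, a contradiction.

*Step 2: the turns follow a path in the graph.* In a given turn, let $k_1$ be the first step at which $\tau$ crosses $6.25$, and $k_2$ the last step at which it crosses $8.5$. The clock advances at both steps and $B_1=1$ there. So (5.8) holds at both, and in particular $t<2$.

Let $(l,l')$ be the edge at $k_2$. The restoring terms keep $p'$ within $\frac14$ of $l'$ until $\tau=3$ in the next turn. For large $K$, the $\chi_1$-term of that turn brings $p$ within $\frac1{100}$ of $p'$. Then $p$ stays within $\frac13$ of $l'$, and it is within $\frac18$ for $\tau\in[4,13]$.

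Consecutive turns therefore follow a path. This path contains infinitely many accepting moves, because $G_3>0$ infinitely often.

*Step 3: each turn has the effect (5.6).* Every register that is used infinitely often is designated infinitely often. By (5.8), the second case of Lemma 5.2 applies to it and to register $0$. Constants in $O(1)$ may now depend on $\delta$, but not on $N$, $K$ or $\eta$.

Idle moves leave all depths unchanged, by (5.5). Consider any other move. At $k_1$ and $k_2$, (5.8) and $\rho\le3$ give

$$|D_j|=O(1),\qquad D_i\ge-O(1)\quad\text{for all registers in use}.\tag{5.10}$$

The initial rise of $\chi$ takes less than one unit of time and changes each depth by $O(1)$. From then until $k_1$ we have $\chi=1$. By (5.5), the depths change by $V(m_i)D+O(\gamma)$ during this period, for one common number $D$. By (5.10), $D$ is the initial value of $D_j$ up to $O(1)$.

Let $\chi^k$ be the value of $\chi$ used in step $k$. Between $k_1$ and $k_2$, (5.4) shows that $D_j$ decreases by $(1+O(\gamma))\sum_k\gamma\varsigma\chi^k$. By (5.10) this sum is $O(1)$, so every depth changes by $O(1)$. After $k_2$ the depths are constant for the rest of the turn. This proves (5.6).

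*Step 4: the errors are summable.* Eventually every scratch register in use has been emptied once. From then on it is empty at the start of each instruction.

After a closing move, all counter depths are at least $N\log2-O(1)$. Choose $N$ large. Then the smallest counter depth grows by a factor at least $\frac32$ in each assignment or assertion. Hence the errors in (5.7) are summable.

At an assertion, (5.10) applied to the comparison registers shows that the depths before the instruction satisfy $D_i\ge D_j-O(1)$. So $Y_i\ge Y_j-o(1)$.

Assignments are nonexpansive in the maximum norm. Following the same path in exact arithmetic, from a sufficiently late instruction, therefore gives a loose run. □

### 5.5 Every strict run is executed

**Lemma 5.5** *If $t\le1$ and the program has a strict run, then some trajectory does not converge.*

*Proof* Let $l_1,l_2,\dots$ be the moves of the run. Start with

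$$\omega_s=0,\qquad a_0=r_0=1,\qquad|\xi_j|=1,\qquad\tau=4,\qquad p=l_1,\qquad p'=l_2 .$$

Give counter $i$ the depth $N_12^{Y_i}$, where $Y_i$ is its initial value and $N_1$ is large. Give each scratch register the depth $\log(1/\delta)$. Only the seed $o^0$ remains to be chosen. We lift $\tau$ and $o$ to $\mathbb R$.

*Step 1: choice of the seed.* Define a continuous, piecewise smooth corridor $[o_-(\tau),o_+(\tau)]$ as follows.

- On $[13n-10,\ 13n+\frac54]$ it is $l_{n+1}\pm\frac1{20}$.
- During the next half unit, its half-width grows at relative rate $K/4$ until it reaches $Q+3$.
- Its edges then move inward linearly and reach $l_{n+2}\pm\frac1{20}$ at $\tau=13n+3$. Their speeds exceed $1$.

Suppose $o$ has so far stayed within $\frac1{100}$ of the corridor. Then each $\chi_3$-phase brings $p'$ within $\frac1{10}$ of the prescribed next move, and the restoring term reduces this error to $\frac1{200}$ before the turn ends. Each $\chi_1$-phase then brings $p$ within $\frac1{50}$ of that move, where it stays for the rest of the turn. So $p$ and $p'$ follow the prescribed path.

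Under the same hypothesis, near and just outside either edge, $o$ moves strictly outward relative to that edge:

- on constant pieces, both terms of $\dot o$ point outward;
- on expanding pieces, $|o-p|$ is at least half the half-width, so the $K$-term dominates;
- on shrinking pieces, $|F|\le\frac12$ and the $K$-term points outward.

Let $o^0$ range over an open interval slightly larger than the initial corridor. Consider the seeds for which $o$ gets strictly above the corridor, having stayed at distance less than $\frac1{100}$ from it until then. This set is open and nonempty, and so is the corresponding set for the lower edge. The outward motion makes the two sets disjoint. By connectedness, some seed belongs to neither, and its trajectory stays in the corridor forever. Fix this seed.

*Step 2: every move is completed.* Put $D_-=\log(1/(5\delta))-1$. Choose $\delta<\frac14$ so small that $D_i\ge D_-$ for all $i\ne0$ implies $\rho\le1.5\rho_0$. We prove by induction on the moves that each move is completed and that these lower bounds on the depths persist.

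For completed moves, Step 3 of Lemma 5.4 applies, and the accumulated error in (5.7) is $O(1/N_1)$. The run is strict. Hence every register with mode $-1$ starts its move at depth at least a fixed positive multiple of $N_1$. In a comparison, the undesignated register retains such a depth throughout the move.

We always have $\rho\le2.1$. When $G_3=0$ and $\rho\le1$, (5.4) shows that $\log\rho$ increases at rate at least $\frac12$. An idle move therefore eventually has $\rho_0\ge\frac12$ if it has not already passed $B_1$, and so it passes. For a closing move we also use that $N_1$ is large.

A non-idle move never directly follows an accepting move. By (5.8) for the preceding move, or by the initial values, it starts with $\rho\ge\delta/20$. Since $N_1$ is large, $\rho_0\in[\frac12,2.1]$ holds long before $D_j$ falls to $\log(3/\delta)$, and it continues to hold while the clock is in $(5,10)$.

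While $\tau\le6.8$ we have $\chi=1$, so $D_j$ keeps decreasing. If it reaches $\log(1/(5\delta))$, then $G_1=1$ everywhere on the support of $B_1$. The clock then leaves the support of $\chi$ before $D_j$ has lost one more unit. Hence $D_j\ge D_-$ throughout, and the clock reaches $6.8$.

When the clock first crosses $6.25$, (5.8) gives $\rho_j>\delta$. Afterwards $\rho_j\ge\delta/5$, because $D_j$ does not increase and $\rho_0\in[\frac12,2.1]$. Thus $G_1=1$ for $\tau\ge6.75$, and the clock passes $B_1$. It passes $B_2$ by Step 1 of Lemma 5.4. This completes the induction.

During an accepting move, the clock cannot pass $B_2$ while $|a_0|\le1$. Hence $|a_0^k|>1$ infinitely often, and the trajectory does not converge to the unique saddle point. □

### 5.6 The main theorem

**Theorem 5.1** *For $S\subset(0,\infty)$ the following are equivalent.*

1. *$S$ is the convergence set of a model satisfying Assumption 2.1.*
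2. *$S$ is co-analytic and contains an interval $(0,\beta_0)$.*

*Moreover, there are fixed matrices $A_1,A_2,A_3$ with algebraic entries and fixed functions $\phi_0,\phi_1$, semialgebraic over $\mathbb Q$, with the following property. For all $\beta_0>0$ and $\alpha\in[2,3]$, the model*

$$\min\big\{\beta_0\big(\phi_0(x_3)+\alpha\phi_1(x_3)\big)\ \big|\ A_1x_1+A_2x_2+A_3x_3=0\big\}\tag{5.11}$$

*is regular, and every co-analytic $S\supset(0,\beta_0)$ is its convergence set for some $\alpha$.*

*Proof* Lemma 2.2 shows that 1 implies 2.

The model defined by (3.1), (3.4), (5.2) and (5.9) depends on $\alpha$ only through the modes, and it does so affinely. By Lemmas 3.3(a) and 5.1, after rescaling it is regular and has the form (5.11) with $\beta_0=1$.

Let $S\supset(0,1)$ be co-analytic. The set
$$\Gamma=\{\eta/\beta\mid\beta\in(0,\infty)\setminus S\}$$
is analytic. By Lemma 2.1 it has a representing set; let $\alpha$ be a code of that set.

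If $\beta\notin\mathcal C$, Lemma 5.4 gives $\gamma<2\eta\le\gamma_0$ and a loose run. Then $\gamma\in\Gamma$ by Lemma 5.3, so $\beta\notin S$.

If $\beta\notin S$, then $t\le1$ and $\gamma\in\Gamma$. Lemma 5.3 gives a strict run, and Lemma 5.5 gives $\beta\notin\mathcal C$.

Thus $\mathcal C=S$. Scaling by $\beta_0$ completes the proof. □

**Corollary 5.1** *Consider (5.11) with $\beta_0=1$ and rational $\alpha$. It is $\Pi^1_1$-hard, and in particular undecidable, to distinguish the following cases:*

(a) *the scheme (1.2) converges for every $\beta>0$ from every starting point;*

(b) *for every $\beta\ge1$, the scheme (1.2) fails to converge from some starting point.*

*Proof* Whether a recursive tree $\mathcal T$ on $\mathbb N$ has no infinite branch is a $\Pi^1_1$-complete question [18, Chap. 16]. The set
$$\mathcal V=\{n\mid\pi(n)\in\mathcal T,\ 0\le g(n)\le\eta\}$$
represents $\emptyset$ if $\mathcal T$ has no infinite branch, and $(0,\eta]$ otherwise. A rational code $\alpha$ of $\mathcal V$ is computable from an index of $\mathcal T$. By the proof of Theorem 5.1, the convergence set is $(0,\infty)$ in the first case and $(0,1)$ in the second. □

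**Remark 5.1** The critical penalty $\sup\{\beta\mid(0,\beta)\subset\mathcal C\}$ is $\infty$ in case (a) and $1$ in case (b). It therefore cannot be approximated within any finite factor. Moreover, a $\Pi^1_1$-complete set is not recursively enumerable. So every sound, mechanically checkable system of convergence certificates fails, on some model that converges for all $\beta$, to certify even one rational penalty $\beta\ge1$.

## 6 Conclusions

We have characterized the sets of penalty parameters for which the direct extension of ADMM converges on a three-block model with one strongly convex function. They are the co-analytic sets that contain an interval $(0,\beta_0)$. Among sets containing such an interval, the sets of globally linear convergence are exactly the open ones. Outside the range covered by the convergence theorems, success at one penalty implies nothing about any other, even a smaller one.

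Our models are built for this purpose, and the results do not say that typical applications behave in this way. Theorem 5.1 gives no rate of convergence on $S$, and outside $S$ it gives failure only from suitable starting points. We have also not optimized the ratio of $\beta_0$ to $\mu_3/\|A_3^*A_3\|$. It remains open which convergence sets occur when all three functions are piecewise linear-quadratic.
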